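# Plug-in Estimation under Misspecified Multivariate Shape Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimated function is often made monotone or convex by projecting it in $L^2$. When the restriction is false, the asymptotic theory of this plug-in estimator rests on directional differentiability of the projection outside the restricted set. We show that in two or more variables this property fails at some infinitely differentiable functions, for monotonicity, for convexity, and for the two together. At these functions, in locally asymptotically normal models with a dense set of local directions, the plug-in estimator has no root-$n$ limit law. Moreover, under truncated squared loss, the local minimax risk for a weighted average of the projection vanishes along one sequence of sample sizes and stays positive along another. For monotonicity in two variables, we show that the derivative does exist at every $C^1$ function whose projection satisfies a nondegeneracy condition. This covers all real analytic functions and all $C^1$ splines on the closed square. We compute the derivative, which contains a penalty at the corners of the level curves that has no univariate counterpart.

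KEYWORDS: Directional differentiability, Isotonic projection, Local asymptotic minimaxity, Misspecification

## 1 Introduction

Economic theory often suggests that an unknown function $\theta_0$ lies in a closed convex cone $\Lambda$, such as the cone of monotone or of convex functions. A simple way to use this information is to replace an estimator $\hat\theta_n$ by its $L^2$ projection $\Pi_\Lambda\hat\theta_n$. Since the restriction may be false, the natural target is $\Pi_\Lambda\theta_0$.

Fang (2014) places this problem within a theory of plug-in estimators of Hadamard directionally differentiable maps. For increasing functions of one variable, his Lemma B.4 gives the derivative of $\Pi_\Lambda$ at any $\theta_0$, monotone or not, as the projection onto a critical cone. His Remark 2.1 proposes the same approach for other shapes, convexity among them. This raises a question: does the derivative still exist when the function has more than one argument, and if so, what is it?

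Our first result is that it need not exist. For each $d\ge2$, and for the cones of monotone, convex, and monotone convex functions on a $d$-dimensional cube, there is a $C^\infty$ function at which the difference quotients of $\Pi_\Lambda$ fail to converge, even weakly (Theorem 3.1). The consequences are not confined to plug-in estimators. In a regular model with a dense set of local directions, the local minimax risk over *all* estimators of a weighted average of $\Pi_\Lambda\theta_0$ depends on the subsequence of sample sizes (Theorem 4.1).

Our second result concerns monotonicity in two variables. Suppose that $\theta_0$ is $C^1$ and that the level curves of $\Pi_\Lambda\theta_0$ move at finite speed almost everywhere off its plateaus. Then the derivative exists, and is obtained by solving an explicit least squares problem on each level curve and each plateau (Theorem 3.2). The condition holds automatically for real analytic functions, for $C^1$ splines, and for functions with a positive derivative along a fixed nonnegative vector (Proposition 3.1). Thus analyticity suffices, although infinite differentiability does not. Even at $\theta_0(x,y)=(x-y)^2$, the derivative is not the projection onto any cone.

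Directional differentiability of projections has a long history. It always holds at points of the set (Zarantonello, 1971), a fact used for testing by Fang and Santos (2019). It holds everywhere if the set is polyhedric (Mignot, 1976; Haraux, 1977). In general it is equivalent to a second order epi-differentiability property, and curvature terms may enter the derivative; see Bonnans and Shapiro (2000) and Christof and Wachsmuth (2017). Kruskal (1969), Shapiro (1994) and Akmal et al. (2014) constructed convex sets for which it fails, and Zamfirescu (1990) obtained nondifferentiability results by Baire category. Those results choose the convex set, whereas here the set is dictated by the statistical problem.

In statistics, Westling et al. (2020) and Chen et al. (2021) study multivariate shape corrections when the restriction is true, and Fang and Seo (2021) use projections to test it. Results that allow misspecification include Jankowski (2014) for a univariate monotone density, and Fang and Guntuboyina (2019) and Brunel (2025) for finite dimensional constraints. We know of no earlier counterexample for the multivariate cones considered here, and of no earlier formula for the bivariate derivative under misspecification.

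Section 2 gives the setup. Section 3 contains the counterexample and the derivative. Section 4 draws the consequences for estimation, and Section 5 concludes. Proofs are in the Appendices.

## 2 Setup and Level Paths

### 2.1 Setup and Notation

Let $\mathcal T=(0,1)^d$ and $\mathbb D=L^2(\mathcal T)$ under Lebesgue measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Lambda_m$ be the closed convex cone of functions having a version that is nondecreasing in every argument, and $\Lambda_c$ that of functions having a convex version. Given a closed convex cone $\Lambda$ and $\theta_0\in\mathbb D$, write

$$
\phi\equiv\Pi_\Lambda,\qquad f\equiv\phi(\theta_0),\qquad r\equiv\theta_0-f,\qquad D_t(z)\equiv\frac{\phi(\theta_0+tz)-\phi(\theta_0)}{t}.
$$

The projection is characterized by

$$
f\in\Lambda,\qquad \langle r,f\rangle=0,\qquad \langle r,\lambda\rangle\le0\ \text{ for all }\lambda\in\Lambda. \tag{2.1}
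$$

Each $D_t$ is 1-Lipschitz and vanishes at zero. Hence $\phi$ is Hadamard directionally differentiable at $\theta_0$ if and only if $D_t(z)$ converges as $t\downarrow0$ for a dense set of $z$. The limit $\phi'_{\theta_0}$ is then 1-Lipschitz.

#### 2.1.1 Examples

**Example 2.1** (Quantile Surfaces). Let $\theta_0(x,y)$ be the population fit of a quantile regression at rescaled quantile index $x$ and covariate value $y$. If the covariate is believed to raise the outcome, one projects onto $\Lambda_m$. ■

**Example 2.2** (Production Functions). A production function of several inputs is commonly required to be increasing and concave. After reflecting the inputs and changing sign, the relevant cone is $\Lambda_m\cap\Lambda_c$. ■

**Example 2.3** (A Quadratic Surface). Let $\Lambda=\Lambda_m$ and $\theta_0(x,y)=(x-y)^2$. Then $f(x,y)=\max\{x,y\}^2/3$; see Appendix B. Each level curve of $f$ consists of two arms that meet on the diagonal. ■

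### 2.2 Level Paths

In this subsection $d=2$, $\Lambda=\Lambda_m$, and $\theta_0$ is continuous on $[0,1]^2$. An *upper set* is a subset of $\mathcal T$ whose indicator is nondecreasing. We use the lower semicontinuous nondecreasing version of $f$, so that $\{f>c\}$ is an open upper set.

The open upper sets are exactly the sets $\{(x,y)\in\mathcal T:y>\varphi(x-y)\}$, where $\varphi$ is Lipschitz on $[-1,1]$, $\varphi(-1)=1$, $\varphi(1)=0$ and $-1\le\varphi'\le0$. We call

$$
p(\tau)\equiv(\varphi(\tau)+\tau,\varphi(\tau)),\qquad -1\le\tau\le1,
$$

the associated *path*. It runs from $(0,1)$ to $(1,0)$. It is horizontal where $\varphi'=0$ and vertical where $\varphi'=-1$. The set $J\equiv\{\tau:p(\tau)\in\mathcal T\}$ is empty or an interval $(\tau_-,\tau_+)$. A *segment* is a maximal open subinterval of $J$ on which the path is horizontal, or on which it is vertical. A *corner* is a common endpoint of two segments.

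Let $\varphi_c$, $p_c$ and $J_c$ correspond to $\{f>c\}$. When $J_c$ is nonempty, define the residual and the cumulative residual along the path by

$$
R_c(\tau)\equiv\theta_0(p_c(\tau))-c,\qquad M_c(\tau)\equiv\int_{\tau_-}^{\tau}R_c(s)\,ds,\qquad -1\le\tau\le1. \tag{2.2}
$$

**Definition 2.1.** A level $c$ is a *plateau level* if $\{f=c\}$ has positive area. It is *nondegenerate* if there is $C<\infty$ such that $\|\varphi_{c'}-\varphi_c\|_\infty\le C|c'-c|$ for all $c'$.

## 3 Differentiability of the Projection

### 3.1 Failure at Smooth Functions

**Theorem 3.1** *Let $d\ge2$ and let $\Lambda$ be $\Lambda_m$, $\Lambda_c$ or $\Lambda_m\cap\Lambda_c$. There exist $\theta_0\in C^\infty([0,1]^d)$, bounded functions $v,w$ with $\langle v,w\rangle>0$, and infinite sets $N_1,N_2\subset\mathbf N$ such that*

$$
\|D_{1/\sqrt n}(w)-w\|\to0\quad\text{as }n\to\infty\text{ in }N_1, \tag{3.1}
$$

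$$
\langle v,D_{1/\sqrt n}(z)\rangle\to0\quad\text{as }n\to\infty\text{ in }N_2,\text{ for every }z\in\mathbb D. \tag{3.2}
$$

*In particular, $D_t(z)$ has no weak limit as $t\downarrow0$ whenever $\|z-w\|<\langle v,w\rangle/\|v\|$.*

In the construction, $f$ depends only on the first variable and has the required shape strictly, except on a Cantor set of positive measure. The residual $r$ allows perturbations of $f$ to jump, or to kink, only along one rough curve. At some scales $f$ has enough slack to absorb a perturbation that follows this curve, and at others it does not.

### 3.2 The Derivative under Bivariate Monotonicity

Now let $d=2$ and $\Lambda=\Lambda_m$. The following assumption excludes the behavior just described.

**Assumption 3.1** *(i) $\theta_0\in C^1([0,1]^2)$. (ii) For almost every $q\in\mathcal T$, the level $f(q)$ is a plateau level or is nondegenerate.*

For a plateau $Q=\{f=c\}$, let $\mathcal C_Q$ be the cone of nondecreasing $\eta\in L^2(Q)$ with $\int_Qr\eta=0$. For a nondegenerate level $c$, let $\mathcal K_c$ be the cone of bounded measurable functions on $J_c$ that are

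- nondecreasing in $\tau$ on each horizontal segment,
- nonincreasing in $\tau$ on each vertical segment, and
- locally constant on $\{M_c\ne0\}$.

We write $[\eta](\tau)\equiv\eta(\tau+)-\eta(\tau-)$.

**Theorem 3.2** *Let $d=2$ and $\Lambda=\Lambda_m$. If Assumption 3.1 holds, then $\phi$ is Hadamard directionally differentiable at $\theta_0$. For $z\in C([0,1]^2)$, a version of $\phi'_{\theta_0}(z)$ is determined as follows.*

*(i) On each plateau $Q$, it is the projection of $z|_Q$ onto $\mathcal C_Q$.*

*(ii) For almost every nondegenerate $c$, the speed $\sigma(\tau)\equiv\partial_c\varphi_c(\tau)$ exists and is positive almost everywhere on $J_c$, and has a version that is constant on each segment. The function $\phi'_{\theta_0}(z)\circ p_c$ is almost everywhere equal to the unique minimizer over $\eta\in\mathcal K_c$ of*

$$
\int_{J_c}(\eta-z\circ p_c)^2\,\sigma\,d\tau\;+\sum_{\text{corners }\tau}|R_c(\tau)|\,\sigma(\tau-)\,\sigma(\tau+)\,[\eta](\tau)^2. \tag{3.3}
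$$

The sum in (3.3) arises because $\theta_0$ must average to $c$ on every segment. Moving one segment changes the length of its neighbor. This changes the neighbor's average in proportion to the residual at their common corner, so the neighbor must move as well.

By Theorem 3.1, Assumption 3.1(ii) cannot be dropped. It can often be verified without computing $f$.

**Proposition 3.1** *Let $\theta_0\in C^1([0,1]^2)$. Assumption 3.1(ii) holds in each of the following cases.*

*(a) The graph of $\theta_0$ is subanalytic. This includes functions that are real analytic near $[0,1]^2$, and functions that are polynomial on each cell of a finite polygonal partition.*

*(b) There is a fixed $e\in[0,\infty)^2$ with $e^\intercal\nabla\theta_0>0$ on $[0,1]^2$.*

**Remark 3.1.** In Theorem 3.2, suppose there are no plateaus and, for almost every $c$, $M_c$ has no zero inside a segment. Then $\mathcal K_c$ is a linear space. Hence $\phi'_{\theta_0}$ is linear, and $\phi$ is fully Hadamard differentiable at $\theta_0$. ■

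#### 3.2.1 Examples Revisited

**Example 2.1 (Continued).** If $\theta_0$ is $C^1$ with $\partial_x\theta_0>0$ on the closed square, Proposition 3.1(b) applies with $e=(1,0)^\intercal$. No condition is needed on the sign of the covariate effect. ■

**Example 2.2 (Continued).** By Theorem 3.1, no assumption of the form $\theta_0\in C^k$, $k\le\infty$, justifies the directional Delta method in $L^2$ under misspecification. ■

**Example 2.3 (Continued).** Let $\bar z_H(b)$ and $\bar z_V(b)$ be the averages of $z$ over $[0,b]\times\{b\}$ and $\{b\}\times[0,b]$. Appendix B shows that

$$
\phi'_{\theta_0}(z)(x,y)=\begin{cases}\tfrac34\bar z_H(y)+\tfrac14\bar z_V(y)&\text{if }x<y,\\[2pt] \tfrac14\bar z_H(x)+\tfrac34\bar z_V(x)&\text{if }x>y.\end{cases} \tag{3.4}
$$

This linear map has eigenvalue $1/2$, so it is not a projection. Thus the univariate formula does not extend, and by Haraux (1977) the bivariate cone is not polyhedric. Omitting the corner term would overstate by a factor of four the asymptotic variance of any weighted average of the differences between the two arms. ■

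## 4 Application to Plug-in Estimation

We work with the experiments of Fang (2014, Section 2.2), at rate $\sqrt n$ and with a fixed center.

**Assumption 4.1** *(i) The experiments $\{P_{n,h}:h\in H\}$, with $H$ a subspace of a separable Hilbert space, are locally asymptotically normal.*

*(ii) The parameters $\theta_n(h)\equiv\theta(P_{n,h})$ satisfy $\theta_n(0)=\theta_0$ and $\sqrt n\{\theta_n(h)-\theta_0\}\to\theta_0'(h)$, where $\theta_0':H\to\mathbb D$ is continuous and linear.*

*(iii) The estimator $\hat\theta_n$ is measurable and efficient. That is, under every $P_{n,h}$, $\sqrt n\{\hat\theta_n-\theta_n(h)\}$ converges in law to the Gaussian element $\mathbb G_0$ of the convolution theorem, whose support is $\overline{\theta_0'(H)}$.*

For any $\theta_0$ there is such a model in which $\theta_0'(H)$ is dense. For instance, observe $n$ independent copies of $\theta$ plus centered Gaussian noise with full support in $\mathbb D$, and let $\hat\theta_n$ be their average.

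Take $v$ from Theorem 3.1, and let $\kappa(\theta)\equiv\langle v,\phi(\theta)\rangle$ and $\ell(s)\equiv s^2\wedge1$. For an infinite $N\subset\mathbf N$ and an estimator sequence $T=\{T_n\}$, define

$$
\mathcal R_N(T)\equiv\sup_{I\subset H\text{ finite}}\ \liminf_{n\to\infty,\ n\in N}\ \max_{h\in I}E_{n,h}\big[\ell\big(\sqrt n\{T_n-\kappa(\theta_n(h))\}\big)\big].
$$

**Theorem 4.1** *Let $\Lambda,\theta_0,v,N_1,N_2$ be as in Theorem 3.1. Suppose Assumption 4.1 holds and $\theta_0'(H)$ is dense in $\mathbb D$. Then $\sqrt n\{\phi(\hat\theta_n)-\phi(\theta_0)\}$ does not converge in law under $P_{n,0}$, and*

$$
\inf_T\mathcal R_{N_1}(T)>0=\mathcal R_{N_2}\big(\{\kappa(\hat\theta_n)\}\big),
$$

*where the infimum is over all estimator sequences.*

Theorem 3.2 restores the usual conclusions.

**Corollary 4.1** *Let $d=2$ and $\Lambda=\Lambda_m$, and let Assumptions 3.1 and 4.1 hold. Then, under $P_{n,h}$,*

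$$
\sqrt n\{\phi(\hat\theta_n)-\phi(\theta_n(h))\}\xrightarrow{L}\phi'_{\theta_0}(\mathbb G_0+\theta_0'(h))-\phi'_{\theta_0}(\theta_0'(h)).
$$

*If $t_n\downarrow0$ and $t_n\sqrt n\to\infty$, then $\hat\phi_n'(z)\equiv\{\phi(\hat\theta_n+t_nz)-\phi(\hat\theta_n)\}/t_n$ is consistent for $\phi'_{\theta_0}(z)$ for every $z$. Under the conditions of Remark 3.1, $\phi(\hat\theta_n)$ is regular and efficient.*

## 5 Conclusion

Under misspecification, smoothness does not ensure that a multivariate shape projection is directionally differentiable, or that its local minimax risk converges. For monotonicity in two variables, a nondegeneracy condition restores differentiability and yields an explicit derivative. Our positive results are limited to that case. We do not know whether analyticity suffices for monotonicity in three or more variables, or for multivariate convexity.

## Appendix A Proofs of Main Results

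**Proof of Theorem 3.1:** Denote the first two coordinates by $(x,y)$. The functions we construct depend on these alone. Put $\nu=1$ if $\Lambda=\Lambda_m$, and $\nu=2$ otherwise. Fix a compact nowhere dense set $Z\subset(0,1)$ of positive measure, and a continuous nowhere differentiable function $\gamma:[0,1]\to[1/3,2/3]$. Define

$$
w\equiv1\{y>\gamma(x)\}\,(y-\gamma(x))^{\nu-1},\qquad v\equiv(-1)^\nu1_Z(x)\,\partial_y^\nu\{y^\nu(1-y)^\nu\}.
$$

Integration by parts gives $\langle v,w\rangle=\int_Z\gamma^\nu(1-\gamma)^\nu\,dx>0$.

*Step 1: A family of smooth functions.* Let $\mathcal A$ be the closure in $C^\infty([0,1])$ of the nonnegative functions that vanish near $Z$. Let $\mathcal B$ be the closure in $C^\infty([0,1]^2)$ of the nonnegative functions that vanish near the graph of $\gamma$. Both are convex cones, and $\mathcal A\times\mathcal B$ is completely metrizable. Summing bump functions with small weights gives $a_0\in\mathcal A$ that is positive off $Z$, and $b_0\in\mathcal B$ that is positive off the graph.

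For $(a,b)\in\mathcal A\times\mathcal B$, set $g\equiv y^\nu(1-y)^\nu b$ and

$$
f(x)\equiv\int_0^x(x-s)^{\nu-1}a(s)\,ds,\qquad r\equiv(-1)^{\nu+1}\partial_y^\nu g,\qquad\theta_0\equiv f+r.
$$

If $\lambda$ is integrable on $(0,1)$ and its distributional derivative $\lambda^{(\nu)}$ is a nonnegative measure, then

$$
\int_0^1r(x,y)\lambda(y)\,dy=-\int_{(0,1)}g(x,y)\,\lambda^{(\nu)}(dy)\le0. \tag{A.1}
$$

In particular, $r$ is orthogonal to functions of $x$. Since $f\in\Lambda$, (2.1) shows that $f=\phi(\theta_0)$, as the notation suggests.

*Step 2: A dense set on which $D_t(w)\to w$.* Suppose $a>0$ off $Z$ and $b$ vanishes near the graph. Such pairs are dense, because we may add $\epsilon a_0$ to $a$. Let $\mathcal C$ be the closure of the convex cone

$$
\{\lambda-Kf:\lambda\in\Lambda,\ \langle r,\lambda\rangle=0,\ K\ge0\}.
$$

For $z=\lambda-Kf$ of this form and $tK\le1$, (2.1) gives $\phi(\theta_0+tz)=f+tz$. Hence $D_t(z)\to z$ for every $z\in\mathcal C$.

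The cone $\mathcal C$ contains $W(x)=\int_0^x(x-s)^{\nu-1}\zeta(s)\,ds$ for every $\zeta\in C_c((0,1)\setminus Z)$, since $\zeta+Ka\ge0$ for large $K$. These functions are dense in $L^2(0,1)$. Indeed, if $\psi$ is orthogonal to all of them, the continuous function $s\mapsto\int_s^1(x-s)^{\nu-1}\psi(x)\,dx$ vanishes off $Z$. It therefore vanishes everywhere, and $\psi=0$. Thus $\mathcal C$ contains every square integrable function of $x$.

Define $\tilde w$ like $w$, with $\gamma$ replaced by a uniform approximation $\tilde\gamma$ on whose graph $b$ vanishes. By (A.1), $\langle r,\tilde w\rangle=0$.

- If $\nu=1$, take $\tilde\gamma$ constant on each interval $[i/K,(i+1)/K)$. Then $\tilde w+\lfloor Kx\rfloor\in\Lambda_m$.
- If $\nu=2$, take $\tilde\gamma$ smooth. For large $K$, $\tilde w+K(x+x^2)$ is a maximum of two nondecreasing convex functions, so it lies in $\Lambda_m\cap\Lambda_c$.

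In either case $\tilde w\in\mathcal C$. Letting $\tilde\gamma\to\gamma$ gives $w\in\mathcal C$.

*Step 3: A dense set on which $\langle v,D_t(z)\rangle\to0$ for all $z$.* Suppose now that $a$ vanishes near $Z$ and $b>0$ off the graph. These pairs are also dense, because we may add $\epsilon b_0$ to $b$.

Fix $z$. Let $\eta_t(x,y)$ be the average of $D_t(z)$ over the other coordinates, and let $\eta$ be a weak limit point of $\eta_t$ as $t\downarrow0$. Since $f\in\Lambda$, we have $\|r+tz-tD_t(z)\|\le\|r+tz\|$, which gives $\iint r\eta_t\ge-t\|z\|^2/2$. On the other hand, $\int r\eta_t\,dy\le0$ for almost every $x$ by (A.1). Hence $\int_{I\times(0,1)}r\eta=0$ for every interval $I$.

Take an open interval $I$ on which $a=0$. There $f$ is a polynomial of degree less than $\nu$. So on $I\times(0,1)$ each $\eta_t$, and hence $\eta$, is nondecreasing if $\nu=1$ and convex if $\nu=2$. By (A.1), for almost every $x\in I$ the measure $\partial_y^\nu\eta(x,\cdot)$ is concentrated at $\gamma(x)$. We claim that it vanishes for almost every $x\in I$.

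If $\nu=1$, then $\eta(x,\cdot)$ equals $\eta_-(x)\equiv\eta(x,1/4)$ below $\gamma(x)$ and $\eta_+(x)\equiv\eta(x,3/4)$ above it. Suppose $\eta_+>\eta_-$ at a common continuity point of these two monotone functions. Then $\eta_+(x)>\eta_-(x')$ for all $x,x'$ in some subinterval. Monotonicity of $\eta$ excludes $\gamma(x)<\gamma(x')$ for almost all $x<x'$ there. So $\gamma$ is nonincreasing on the subinterval, contradicting nowhere differentiability.

If $\nu=2$, then $\eta(x,\cdot)$ consists of two affine pieces meeting at $\gamma(x)$. Their coefficients are linear combinations of the values $\eta(x,y)$ at $y=1/8,1/4,3/4,7/8$, and so are locally Lipschitz in $x$. If the two slopes differed somewhere, $\gamma$ would be Lipschitz on a subinterval. This is again a contradiction.

Such intervals $I$ cover $Z$. Thus $\eta(x,\cdot)$ is a polynomial of degree less than $\nu$ for almost every $x\in Z$, and $\langle v,\eta\rangle=0$. Since $\{\eta_t\}$ is bounded in $L^2$ and $\eta$ was any weak limit point, $\langle v,D_t(z)\rangle\to0$.

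*Step 4: Baire's theorem.* Let $\{z_i\}$ be dense in $\mathbb D$. For $j\in\mathbf N$, consider the sets

$$
\{(a,b):\|D_{1/\sqrt n}(w)-w\|<1/j\text{ for some }n\ge j\},
$$

$$
\{(a,b):\max_{i\le j}|\langle v,D_{1/\sqrt n}(z_i)\rangle|<1/j\text{ for some }n\ge j\}.
$$

They are open because $\phi$ is continuous, and dense by Steps 2 and 3. By Baire's theorem some pair lies in all of them. This pair yields (3.1), and (3.2) for each $z_i$. The Lipschitz bound extends (3.2) to all $z$. Finally,

$$
\langle v,D_{1/\sqrt n}(z)\rangle\ge\langle v,w\rangle-\|v\|\,\|z-w\|-o(1)\quad\text{along }N_1, \tag{A.2}
$$

uniformly in $z$. Together with (3.2), this proves the last assertion. ■

**Proof of Theorem 3.2:** It suffices to consider continuous $z$. Let $f_t$ be the lower semicontinuous version of $\phi(\theta_0+tz)$, and let $\varphi_{c,t}$ describe $\{f_t>c\}$. Isotonic projection preserves pointwise order and commutes with adding constants (Barlow et al., 1972, Chapter 7). Hence $|f_t-f_{t'}|\le|t-t'|\,\|z\|_\infty$, and

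$$
\varphi_{c-t\|z\|_\infty}\le\varphi_{c,t}\le\varphi_{c+t\|z\|_\infty}. \tag{A.3}
$$

Since $|D_t(z)|\le\|z\|_\infty$, convergence in measure is enough. Lemma A.3 supplies it on each of the countably many plateaus, and proves (i).

Next take $c$ as in Lemma A.4, and let $\eta^*$ be the minimizer of (3.3). Replacing $z$ by $z-s$, for a constant $s$, replaces $\eta^*$ by $\eta^*-s$. So for almost every $\tau\in J_c$ and every rational $s$,

$$
t^{-1}\{\varphi_{c+ts,t}(\tau)-\varphi_c(\tau)\}\to-\sigma(\tau)\{\eta^*(\tau)-s\}.
$$

The left side is negative exactly when $f_t(p_c(\tau))>c+ts$. It follows that $\{f_t(p_c(\tau))-c\}/t\to\eta^*(\tau)$. In particular, $f(p_c(\tau))=c$ and $D_t(z)(p_c(\tau))\to\eta^*(\tau)$.

It remains to check that these points account for almost all of $\{q:f(q)\text{ is nondegenerate}\}$. Each such $q=(x,y)$ equals $p_{f(q)}(x-y)$. Let $B$ be the Borel set of such $q$ at which $D_t(z)(q)$ has no limit. By Fubini's theorem, for almost every $\tau$ the nondegenerate levels $c$ with $p_c(\tau)\in B$ form a null set. The map $c\mapsto\varphi_c(\tau)$ is Lipschitz on the set of levels that satisfy Definition 2.1 with a given $C$. It therefore sends null sets of nondegenerate levels to null sets. A second application of Fubini's theorem shows that $B$ is null. The same argument shows that (i) and (ii) determine the limit almost everywhere. ■

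The first lemma is the classical level set description of isotonic regression.

**Lemma A.1** *Let $Q$ have finite measure. Let $\mathcal C\subset L^2(Q)$ be a closed convex cone that contains the constants and is stable under composition with nondecreasing Lipschitz maps. Let $\bar\theta$ be the projection of $\theta$ onto $\mathcal C$. Among sets $U$ with $1_U\in\mathcal C$, the maximizers of $\int_U(\theta-c)$ are exactly those satisfying, up to null sets,*

$$
\{\bar\theta>c\}\subset U\subset\{\bar\theta\ge c\}\quad\text{and}\quad\int_U(\theta-\bar\theta)=0.
$$

*Both $\{\bar\theta>c\}$ and $\{\bar\theta\ge c\}$ are maximizers.*

PROOF: For Lipschitz $\psi$ and small $\epsilon$, we have $\bar\theta\pm\epsilon\psi(\bar\theta)\in\mathcal C$. So $\theta-\bar\theta$ is orthogonal to all bounded functions of $\bar\theta$. If $1_U\in\mathcal C$, then by (2.1),

$$
\int_U(\theta-c)\le\int_U(\bar\theta-c)\le\int(\bar\theta-c)_+,
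$$

with equality exactly under the stated conditions. The indicators of $\{\bar\theta>c\}$ and $\{\bar\theta\ge c\}$ lie in $\mathcal C$ by closedness, and these sets attain equality. ■

We call a path *optimal* for a function $\psi$ if its upper set maximizes $\int_U\psi$ over all upper sets. By Lemma A.1, $\varphi_{c,t}$ is optimal for $\theta_0+tz-c$. In the next lemma, $M$ plays the role of the switching function of optimal control.

**Lemma A.2** *Let $p$ be optimal for $\psi\in C([0,1]^2)$, with $J\neq\emptyset$, and let $M(\tau)=\int_{\tau_-}^\tau\psi\circ p$. Then $M\ge0$ on horizontal segments, $M\le0$ on vertical segments, and $M=0$ at all other points of $[\tau_-,\tau_+]$. Moreover, $\psi\circ p=0$ at each point of $J$ that lies in the closure of no segment.*

PROOF: Let $U$ be the upper set of $p$. Let a horizontal segment trace $(x_0,x_1)\times\{b\}$, and take $\bar x\in[x_0,x_1]$. Compare $U$ with the upper sets $U\setminus\{x<\bar x,\ y<b+\epsilon\}$ and $U\cup\{x>\bar x,\ y>b-\epsilon\}$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives, by maximality of the segment,

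$$
\int_{x_0}^{\bar x}\psi(x,b)\,dx\ge0\ge\int_{\bar x}^{x_1}\psi(x,b)\,dx.
$$

In particular, the integral over the whole segment is zero. Vertical segments are symmetric, except that they are traversed downward.

If $\psi(p(\tau))\ne0$, then $\psi$ has constant sign on the box spanned by a short arc around $\tau$. Optimality forces that arc to run along two sides of the box. Hence $\tau$ lies in the closure of a segment. The assertions about $M$ follow by summing over segments. ■

**Lemma A.3** *If $\theta_0$ and $z$ are continuous on $[0,1]^2$ and $Q=\{f=c\}$ is a plateau, then $D_t(z)$ converges in measure on $Q$ to the projection $\eta^*$ of $z|_Q$ onto $\mathcal C_Q$.*

PROOF: By Lemma A.1, $\int_Qr=\int_{\{f>c\}}r=0$. For every upper set $U$, the set $\{f>c\}\cup(U\cap Q)$ is upper, so $\int_{U\cap Q}r\le0$. By the layer cake formula, a nondecreasing $\eta\in L^2(Q)$ therefore lies in $\mathcal C_Q$ exactly when $\int_{\{\eta>s\}}r=0$ for all $s$. Thus Lemma A.1 applies to $\mathcal C_Q$. Also, the upper sets that maximize $\int_U(\theta_0-c)$ are the sets $\{f>c\}\cup V$ with $1_V\in\mathcal C_Q$.

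Fix $s$ such that $\{\eta^*=s\}$ is null. The set $U_t=\{f_t>c+ts\}$ maximizes

$$
\int_U(\theta_0-c)+t\int_U(z-s).
$$

Upper sets form a compact family in $L^1$, by the Arzelà–Ascoli theorem applied to their paths. Any limit point of $U_t$ maximizes the first integral, and maximizes the second among the maximizers of the first. By Lemma A.1, its trace on $Q$ is $\{\eta^*>s\}$. Hence $U_t\cap Q=\{D_t(z)>s\}\cap Q$ converges in measure to $\{\eta^*>s\}$. This holds for a dense set of $s$, which proves the lemma. ■

**Lemma A.4** *Let $\theta_0\in C^1([0,1]^2)$. For almost every nondegenerate $c$ with $J_c\ne\emptyset$, the speed $\sigma$ has the properties stated in Theorem 3.2(ii). Moreover, for every $z\in C([0,1]^2)$, (3.3) has an almost everywhere unique minimizer $\eta^*\in\mathcal K_c$, and*

$$
\xi_t\equiv(\varphi_{c,t}-\varphi_c)/t\to-\sigma\eta^*\quad\text{almost everywhere on }J_c.
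$$

PROOF: Since $\varphi_c(\tau)$ is nondecreasing in $c$, Fubini's theorem shows that, for almost every $c$, $\sigma(\tau)$ exists for almost every $\tau$.

The endpoint $\tau_+$ is the smaller of the first hitting times of the bottom and right edges, and each of these is monotone in $\varphi$. The endpoint $\tau_-$ is similar. Discard the countably many levels at which one of these four times is discontinuous in $c$. By (A.3), the endpoints $\tau_\pm^t$ for $\varphi_{c,t}$ then converge to $\tau_\pm$.

Fix such a nondegenerate $c$, drop it from the notation, and write $z$ for $z\circ p$. By (A.3), $|\xi_t|\le C$ for some $C>0$. Define $M_t$ as in (2.2) for the perturbed function and path. Then $M_t\to M$ uniformly. The $C^1$ functions $k_t\equiv(M_t-M)/t$ satisfy, uniformly on $[-1,1]$,

$$
k_t'=A\xi_t+z+o(1),\qquad A\equiv(\partial_x\theta_0+\partial_y\theta_0)\circ p. \tag{A.4}
$$

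If $M_t>M$, then $M_t>0$ or $M<0$. By Lemma A.2, the perturbed path is then horizontal or the original path is vertical. The case $M_t<M$ is symmetric. Therefore

$$
k_t\,\xi_t'\ge0\quad\text{almost everywhere on }J\cap(\tau_-^t,\tau_+^t). \tag{A.5}
$$

Given any sequence $t\downarrow0$, pass to a subsequence along which $\xi_t\to\xi$ weak* in $L^\infty$ and $k_t\to k$ uniformly. For now we allow $k\equiv\pm\infty$. Each $\xi_t$ is nonincreasing on horizontal segments and nondecreasing on vertical ones. So the same holds for $\xi$, and on segments $\xi_t\to\xi$ at every continuity point of $\xi$. Since $M_t\to M$, Lemma A.2 also shows that $\xi$ is locally constant on $J\cap\{M\ne0\}$.

*Step 1: Points $\tau_0\in J$ with $M(\tau_0)=R(\tau_0)=0$.* Suppose $k(\tau_0)>0$. Choose $\delta>0$ and an interval $I$ around $\tau_0$, with closure in $J$, such that $k_t\ge\delta$ on $I$ for small $t$ and $\sup_I|R|<\delta/(2C)$.

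By (A.5), $\varphi_t'-\varphi'\ge0$ on $I$, and its integral over $I$ is at most $2Ct$. On $I\cap\{M>-\delta t\}$ we have $M_t>0$, so $\varphi_t'=0$. Hence

$$
\int_{I\cap\{M>-\delta t\}}|\varphi'|\le2Ct. \tag{A.6}
$$

Suppose $M$ took a negative value on $I$. Since $M'=R$, the set $I\cap\{-\delta t<M<0\}$ would have measure greater than $2Ct$ for small $t$. On this set $|\varphi'|=1$, contradicting (A.6). Thus $M\ge0$ on $I$, and letting $t\downarrow0$ in (A.6) gives $\varphi'=0$ there. Both paths are therefore horizontal on $I$, and $\xi$ is constant on $I$.

Symmetrically, $k(\tau_0)<0$ forces both paths to be vertical near $\tau_0$. By Lemma A.2, a zero of $M$ inside a segment is a local extremum, so it is also a zero of $R$. We conclude:

(a) $k=0$ at each point of $J$ outside the segments at which $R=0$;

(b) at zeros of $M$, $k\ge0$ inside horizontal segments and $k\le0$ inside vertical ones;

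(c) inside a segment, $\xi$ is locally constant wherever $k\ne0$.

*Step 2: Points $\tau_0\in J$ with $M(\tau_0)=0$ and $R(\tau_0)\ne0$.* Here $M$ changes sign, so $\tau_0$ is a corner. On a fixed small interval $[\tau_0-\epsilon,\tau_0+\epsilon]$, $M_t$ is strictly monotone and has a single zero $\tau_t\to\tau_0$. By Lemma A.2, the perturbed path turns at $\tau_t$ in the same way as the original path turns at $\tau_0$. Consequently,

$$
\xi_t(\tau_0+\epsilon)-\xi_t(\tau_0-\epsilon)=-\operatorname{sgn}R(\tau_0)\,\frac{\tau_t-\tau_0}{t},\qquad k_t(\tau_0)=-\{R(\tau_0)+o(1)\}\frac{\tau_t-\tau_0}{t}.
$$

In the limit,

$$
k(\tau_0)=|R(\tau_0)|\,[\xi](\tau_0). \tag{A.7}
$$

By (a), this also holds at corners where $R=0$.

*Step 3: Segments that end on the boundary of the square.* We claim that at such an end

$$
k=\pm R\,\xi, \tag{A.8}
$$

where $\xi$ is the limit from within the segment and the sign depends only on the edge. The four edges are treated alike, so consider a horizontal segment that ends on the right edge at $\tau_+$.

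If $R(\tau_+)\neq0$, then $R(\tau_+)<0$, because $M\ge0$ on the segment. Since $M_t(\tau_+^t)=0$, it follows that $M_t>0$ on $[\tau_+-\epsilon,\tau_+^t)$ for a fixed small $\epsilon$. The perturbed path is thus horizontal up to the edge, and $\tau_+^t=\tau_+-t\xi_t(\tau_+-\epsilon)$. This gives $k(\tau_+)=R(\tau_+)\xi(\tau_+-)$.

If $R(\tau_+)=0$, it suffices to find a zero of $M_t$ within $3Ct$ of $\tau_+$, for then $k_t(\tau_+)\to0$. We have $\tau_+^t\ge\tau_+-Ct$. If $\tau_+^t\le\tau_+ +3Ct$, then $\tau_+^t$ is such a zero. Otherwise, absence of a zero would make the perturbed path straight on $[\tau_+-3Ct,\tau_++3Ct]$. The original path turns down along the edge at $\tau_+$, so $\xi_t$ would vary by $3C$. This contradicts $|\xi_t|\le C$.

Either $J$ contains a point outside the segments, or $J$ is a single segment. So one of (a), (A.7) and (A.8) applies at some point. Hence $k$ is finite, and (A.4) gives $k'=A\xi+z$.

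*Step 4: The speed.* Apply the above to $z=-1$ and $z=1$, for which $\xi=\sigma$ and $\xi=-\sigma$. Both $\sigma$ and $-\sigma$ are then monotone in the same direction on each segment, so $\sigma$ is constant there.

Let $k^0$ be the limit for $z=-1$, so that $(k^0)'=A\sigma-1$. The limit for $z=1$ is $-k^0$, because the sum of the two limits is constant and vanishes wherever (a), (A.7) or (A.8) applies. By (b), $k^0=0$ at the zeros of $M$ inside segments.

Let $E$ be the set of points of $J$ in the closure of no segment. By Lemma A.2 and (a), $k=k^0=0$ on $E$. Therefore

$$
A\sigma=1\quad\text{and}\quad A\xi+z=0\qquad\text{almost everywhere on }E. \tag{A.9}
$$

If $\sigma$ vanished on a segment $(\alpha,\beta)$, then $(k^0)'=-1$ there, whereas (a), (A.7) and (A.8) would give $k^0(\alpha)\le0\le k^0(\beta)$. Thus $\sigma>0$ almost everywhere on $J$.

*Step 5: Identification of the limit.* As in Jacobi's treatment of the second variation, we divide by the positive solution $\sigma$. Put $\eta^*\equiv-\xi/\sigma$. By (A.3), $|\eta^*|\le\|z\|_\infty$, so $\eta^*\in\mathcal K_c$. By (A.9), $\eta^*=z$ almost everywhere on $E$.

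On each segment let $\mu\equiv\sigma(k+\eta^*k^0)$. Since $k^0$ vanishes on the support of $d\eta^*$, the function $\mu$ is Lipschitz there, with

$$
\mu'=\sigma\{A\xi+z+\eta^*(A\sigma-1)\}=\sigma(z-\eta^*).
$$

At a corner $\tau$, write $\omega(\tau)\equiv|R(\tau)|\sigma(\tau-)\sigma(\tau+)$. Substituting (A.7) for both $k$ and $k^0$ yields

$$
\mu(\tau-)=\mu(\tau+)=-\omega(\tau)[\eta^*](\tau).
$$

At every other end of a segment, $\mu$ tends to zero by (a) or (A.8). The weights $\omega$ are summable, because $\sigma$ is bounded and $R$ is Lipschitz with a zero on each segment.

For $\eta\in\mathcal K_c$, integrating by parts on each segment $S$ and summing gives

$$
\int_J(\eta^*-z)\,\eta\,\sigma\,d\tau+\sum_{\text{corners}}\omega\,[\eta^*]\,[\eta]=\sum_S\int_S\mu\,d\eta.
$$

The measure $d\eta$ is supported on $\{M=0\}$, where $\mu=\sigma k$. So the right side is nonnegative by (b), and it is zero for $\eta=\eta^*$ by (c). These are the optimality conditions for the strictly convex criterion (3.3) on the cone $\mathcal K_c$.

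Hence $\eta^*$ is the unique minimizer, and $\xi$ does not depend on the subsequence. This proves almost everywhere convergence on the segments as $t\downarrow0$.

*Step 6: Pointwise convergence on $E$.* Almost every $\tau_0\in E$ satisfies (A.9) and is a limit of points of $E$ from both sides. In particular $A(\tau_0)>0$. It suffices to show that $A(\tau_0)\xi_t(\tau_0)+z(\tau_0)\to0$.

Suppose this quantity is at least $\delta>0$ along a sequence. By (A.4), there is $\epsilon>0$ such that, for small $t$ and $|\tau-\tau_0|\le\epsilon$,

$$
\xi_t(\tau)\ge\xi_t(\tau_0)\quad\text{implies}\quad k_t'(\tau)\ge\delta/2.
$$

If $k_t(\tau_0)\ge0$, then $k_t>0$ just to the right of $\tau_0$. As long as $k_t$ stays positive, $\xi_t$ is nondecreasing by (A.5), so $k_t'\ge\delta/2$. Hence $k_t(\tau)\ge\delta(\tau-\tau_0)/2$ on $[\tau_0,\tau_0+\epsilon]$. If $k_t(\tau_0)\le0$, the same argument to the left gives $k_t(\tau)\le-\delta(\tau_0-\tau)/2$ on $[\tau_0-\epsilon,\tau_0]$. Either alternative contradicts the fact that every subsequential limit $k$ vanishes on $E$. The case of an upper bound $-\delta$ is symmetric. ■

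**Proof of Proposition 3.1:** For (a), "definable" refers to the o-minimal structure $\mathbf R_{\mathrm{an},\exp}$, which contains the globally subanalytic sets. We use the following published facts.

1. A definable $C^1$ function has finitely many critical values. A definable function is $C^1$ on an open definable subset of full measure in its domain. The members of a definable family of univariate functions are piecewise constant or strictly monotone, with a bounded number of pieces (van den Dries and Miller, 1996).
2. The integral of a bounded globally subanalytic function over the members of a globally subanalytic family of subsets of $[0,1]^2$ is a definable function of the parameter (Comte et al., 2000).
3. For a definable $C^1$ function $F$ on a bounded open set, only finitely many real numbers are limits of $F(q_j)$ along sequences with $\nabla F(q_j)\to0$ (Kurdyka, 1998).

*Bounded complexity.* Let $I$ be a compact interval containing no critical value of $\theta_0$. By compactness there is $\delta>0$ such that, for $c\in I$, one of $\theta_0-c$, $\partial_x\theta_0$, $\partial_y\theta_0$ has no zero on any given box in $[0,1]^2$ of diameter at most $\delta$.

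Cut a path that is optimal for $\theta_0-c$ into $\lceil2/\delta\rceil$ arcs, each spanning such a box $B=[x_0,x_1]\times[y_0,y_1]$. Unless the arc is parallel to an axis, it is the completed graph of a nonincreasing $u:(x_0,x_1)\to[y_0,y_1]$ that maximizes

$$
\int_{x_0}^{x_1}\int_{u(x)}^{y_1}\{\theta_0(x,y)-c\}\,dy\,dx
$$

among such functions. Up to exchanging $x$ and $y$, there are three cases.

- If $\theta_0-c$ has no zero on $B$, then $u$ is constant.
- If $\partial_y\theta_0<0$ on $B$, the criterion is strictly convex in $u$. The functions $u\pm\epsilon(u-y_0)(y_1-u)$ are admissible for small $\epsilon$. So $u$ takes only the values $y_0$ and $y_1$, apart from one point.
- If $\partial_y\theta_0>0$ on $B$, the inner integral is strictly concave in $u(x)$, with a continuous maximizer $u^*(x)\in[y_0,y_1]$. By Fact 1, $u^*$ has boundedly many monotone pieces. On a piece where $u^*$ is nonincreasing, $u$ equals $u^*$ truncated at the two end values of $u$, since that choice is admissible and pointwise best. On a piece where $u^*$ is increasing, some admissible constant lies between $u$ and $u^*$ throughout, so $u$ is constant.

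Thus there is $K$ such that every optimal path with $c\in I$ consists of at most $K$ arcs. Each arc is parallel to an axis, or equals the intersection of $\{\theta_0=c\}$ with the box spanned by its ends.

*Definability of $f$.* Paths of this form make up a globally subanalytic family, indexed by $c$, the vertices and the types of the arcs. The family contains all optimal paths, so by Fact 2 these form a definable subfamily.

For $c$ in the interior of $I$, Lemma A.1 shows that $f(q)>c$ exactly when $q$ lies strictly above a path that is optimal at some level $c'\in I$ with $c'>c$. Hence $f$ is definable on $\{f\in\operatorname{int}I\}$.

By Facts 1 and 3, for all but finitely many $c\in I$ there is $\epsilon>0$ such that $\partial_xf+\partial_yf\ge|\nabla f|\ge\epsilon$ almost everywhere on $\{|f-c|<\epsilon\}$. A nondecreasing function increases by at least the integral of its derivative. Applying this on almost every line $x-y=\tau$ gives $\|\varphi_{c'}-\varphi_c\|_\infty\le|c'-c|/\epsilon$ for $|c'-c|<\epsilon$. So $c$ is nondegenerate.

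It follows that only countably many levels are degenerate. Each of them is a plateau level or has a null level set, which proves (a).

For (b), rescale so that $e\in[0,1]^2$, and let $e^\intercal\nabla\theta_0\ge\epsilon>0$. Take $c<c'$ and $s>(c'-c)/\epsilon$, and put

$$
W\equiv\{q\in\mathcal T:f(q)>c,\ q+se\in\mathcal T,\ f(q+se)\le c'\}.
$$

Both $\{f>c\}\setminus W$ and $\{f>c'\}\cup(W+se)$ are upper sets. By Lemma A.1,

$$
\int_W(\theta_0-c)\ge0\ge\int_W\{\theta_0(\cdot+se)-c'\}\ge\int_W(\theta_0-c)+(\epsilon s-c'+c)\,|W|.
$$

So $W$ is null. Since $f$ is nondecreasing and $e\le(1,1)^\intercal$, this implies $\varphi_{c'}\le\varphi_c+s$. Every level is therefore nondegenerate. ■

**Proof of Theorem 4.1:** Let $\psi_n(z)\equiv\langle v,D_{1/\sqrt n}(z)\rangle$, $\mathbb G_n\equiv\sqrt n(\hat\theta_n-\theta_0)$ and $z_{n,h}\equiv\sqrt n\{\theta_n(h)-\theta_0\}$. Then

$$
\sqrt n\{\kappa(\hat\theta_n)-\kappa(\theta_n(h))\}=\psi_n(\mathbb G_n)-\psi_n(z_{n,h}).
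$$

The maps $\psi_n$ are uniformly Lipschitz, so by (3.2) they tend to zero uniformly on compact sets along $N_2$. Since $\mathbb G_n$ is tight under $P_{n,h}$ and $z_{n,h}$ converges, the display tends to zero in probability along $N_2$. As $\ell$ is bounded and continuous, $\mathcal R_{N_2}(\{\kappa(\hat\theta_n)\})=0$.

Put $\Delta\equiv\langle v,w\rangle$, and let $B$ be the open ball of radius $\Delta/(2\|v\|)$ around $w$. By (A.2), $\psi_n>\Delta/4$ on $B$ for large $n\in N_1$. Since $\mathbb G_0$ has full support, the portmanteau theorem gives

$$
\liminf_{n\in N_1}P_{n,0}\{\psi_n(\mathbb G_n)>\Delta/4\}\ge P(\mathbb G_0\in B)>0.
$$

So $\psi_n(\mathbb G_n)=\langle v,\sqrt n\{\phi(\hat\theta_n)-\phi(\theta_0)\}\rangle$ has no limit law, which proves the first assertion.

Finally, choose $h$ with $\theta_0'(h)\in B$. For large $n\in N_1$, the values of $\sqrt n\,\kappa$ under $P_{n,0}$ and $P_{n,h}$ differ by more than $\Delta/4$. By Le Cam's two point argument, the larger of the two risks of any estimator is at least

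$$
\tfrac12\,\ell(\Delta/8)\int dP_{n,0}\wedge dP_{n,h}.
$$

By local asymptotic normality this converges to $\ell(\Delta/8)\,\Phi(-\|h\|_H/2)>0$, where $\Phi$ is the standard normal distribution function. ■

**Proof of Corollary 4.1:** The limit law follows from Theorem 3.2 and the directional Delta method (Shapiro, 1991; Fang, 2014, Lemma A.1). Consistency follows from $\|\hat\phi_n'(z)-D_{t_n}(z)\|\le2\|\hat\theta_n-\theta_0\|/t_n$. The last assertion holds because a Hadamard differentiable map of an efficient estimator is efficient (van der Vaart, 1991). ■

## Appendix B Results for Example 2.3

The function $\theta_0=(x-y)^2$ is strictly decreasing along each of the arms $[0,b]\times\{b\}$ and $\{b\}\times[0,b]$, and its average on each is $b^2/3$. The function $f=\max\{x,y\}^2/3$ is nondecreasing and equals this average on each arm. Chebyshev's integral inequality on each arm then verifies (2.1).

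Proposition 3.1(a) applies. There are no plateaus, and $M_c\ne0$ inside each arm. At level $c=b^2/3$, the speed on both arms is $\sigma=3/(2b)$, and the residual at the corner is $-b^2/3$. If $\eta_H$ and $\eta_V$ are the values of $\eta$ on the two arms, then (3.3) equals, up to a constant,

$$
\tfrac32(\eta_H-\bar z_H)^2+\tfrac32(\eta_V-\bar z_V)^2+\tfrac34(\eta_V-\eta_H)^2.
$$

The minimizer satisfies $\eta_H+\eta_V=\bar z_H+\bar z_V$ and $\eta_V-\eta_H=(\bar z_V-\bar z_H)/2$. This is (3.4) for continuous $z$, and both sides of (3.4) are continuous in $z\in\mathbb D$.

## References

Akmal, S. S., Nam, N. M. and Veerman, J. J. P. (2014). On a convex set with nondifferentiable metric projection. arXiv:1412.0058.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

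Brunel, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S. and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *Journal of Machine Learning Research*, **22**.

Christof, C. and Wachsmuth, G. (2017). Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, **44** 884–888.

Fang, B. and Guntuboyina, A. (2019). On the risk of convex-constrained least squares estimators under misspecification. *Bernoulli*, **25**.

Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Job market paper, UC San Diego.

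Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies*, **86** 377–412.

Fang, Z. and Seo, J. (2021). A projection framework for testing shape restrictions that form convex cones. arXiv:1910.07689.

Haraux, A. (1977). How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *Journal of the Mathematical Society of Japan*, **29** 615–631.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *The Annals of Statistics*, **42** 625–653.

Kruskal, J. B. (1969). Two convex counterexamples: A discontinuous envelope function and a nondifferentiable nearest-point mapping. *Proceedings of the American Mathematical Society*, **23** 697–703.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, **48** 769–783.

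Mignot, F. (1976). Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, **22** 130–185.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, **30** 169–186.

Shapiro, A. (1994). Directionally nondifferentiable metric projection. *Journal of Optimization Theory and Applications*, **81** 203–204.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, **84** 497–540.

van der Vaart, A. W. (1991). Efficiency and Hadamard differentiability. *Scandinavian Journal of Statistics*, **18** 63–75.

Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electronic Journal of Statistics*, **14**.

Zamfirescu, T. (1990). Nondifferentiability properties of the nearest point mapping. *Journal d'Analyse Mathématique*, **54** 90–98.

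Zarantonello, E. H. (1971). Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*. Academic Press.
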